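# Sharp Iteration Bounds for Threshold Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold calibration was proposed as a practical substitute for distribution calibration, together with an algorithm claimed to reach error $\epsilon$ in $O(1/\epsilon^2)$ rounds. We show that this guarantee is false and find the bound that replaces it. Run on the true distribution, the algorithm never stops on a Gaussian linear model with a misspecified slope, for any $\epsilon<1/2$. If errors are weighted by group size, its worst-case number of rounds is asymptotic to $K/(6\epsilon^2)$ as $\epsilon\to0$, where $K$ bounds the input forecaster's Kullback–Leibler divergence from *distribution* calibration. Better thresholds cannot help much: with the same update, every rule for choosing them needs $(1-o(1))K/(2\pi\epsilon^2)$ rounds in the worst case. For forecasters with at most $N$ distinct outputs and atomless forecast ranks, the weighted algorithm's worst case is $\Theta(\epsilon^{-2}\log N)$ once $\epsilon$ is small and $N\ge\epsilon^{-16}$. Finally, $\Omega(K)$ rounds are needed at constant error even with arbitrary monotone recalibration maps.

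## 1 Introduction

The provider of a probabilistic forecaster often recalibrates it before handing it to decision makers. As an example, suppose a hospital acts on the forecast probability that a patient leaves within three days. It would like the forecasts to be calibrated among the patients on each side of its cutoff. Sahoo, Zhao, Chen and Ermon [1] call a forecaster **threshold calibrated** if this holds for every length of stay and every cutoff. To enforce the property, they repeatedly find the worst cutoff and recalibrate the two resulting groups. Each round adds a layer to the deployed forecaster, so the number of rounds determines the size of the final model.

Theorem 2 of [1] states that $O(1/\epsilon^2)$ rounds always suffice for error $\epsilon$, on both the true and the empirical distribution. This is the theoretical support for regarding threshold calibration as easier to enforce than distribution calibration [2], which conditions on the entire forecast. However, we find that no bound in terms of $\epsilon$ alone holds in either setting.

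There are two separate obstacles. The first is that the error in [1] gives a tiny group the same weight as a large one. For this reason the algorithm never stops on a simple Gaussian example (Theorem 1). Weighting groups by their probability removes this obstacle. The second obstacle survives weighting: recalibration makes forecasts sharper, and sharper forecasts expose errors that were previously too small to count. This process can continue until the forecaster has learned the true conditional distribution exactly.

Our main results measure the second obstacle in terms of $K$, the divergence of the input from distribution calibration. First, we show that the weighted algorithm, run on the true distribution, takes $(1+o(1))K/(6\epsilon^2)$ rounds in the worst case (Theorem 2). Second, we show that with the same update, no rule for choosing the cutoffs can asymptotically save even 5% of these rounds (Theorem 3). Third, we show that the cost persists for forecasters with finitely many outputs (Theorem 4). At constant error, it also persists for arbitrary monotone updates and on finite samples (Theorem 5).

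## 2 Preliminaries

### 2.1 Notation and Forecasting Setup

Let $X$ be a feature and $Y$ a real label. A forecaster $h$ assigns a continuous CDF $h[x]$ to each $x$, and $h^*[x]$ denotes the true conditional CDF. An *instance* is a forecaster together with a law for $(X,Y)$. The *rank* of the label, also known as its probability integral transform, is $U=h[X](Y)$.

Let $\lambda$ be the uniform law on $[0,1]$. We measure the miscalibration of a law $\mu$ on $[0,1]$ by

$$d(\mu)=\int_0^1|\mu([0,c])-c|\,dc .$$

Logarithms are natural unless marked, $[n]=\{1,\dots,n\}$, and $I(\cdot\,;\cdot)$ is mutual information.

### 2.2 Calibration Errors

A *split* $(y_0,\alpha)\in\mathbb R\times[0,1]$ divides the population into the groups $G_0=\{h[X](y_0)\le\alpha\}$ and $G_1=G_0^c$. Let $p_j=\Pr[G_j]$, and let $\mu_j$ be the law of $U$ given $G_j$. Groups of probability zero are ignored throughout.

**Definition 1** (Threshold Calibration Error). *The error of [1] and its weighted version are*

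$$\mathrm{TCE}(h,y_0,\alpha)=d(\mu_0)+d(\mu_1),\qquad \mathrm{wTCE}(h,y_0,\alpha)=p_0d(\mu_0)+p_1d(\mu_1).$$

*We write $\mathrm{TCE}(h)$ and $\mathrm{wTCE}(h)$ for their suprema over all splits.*

Both suprema vanish exactly when $h$ is threshold calibrated. Since $\mathrm{wTCE}\le\mathrm{TCE}$, a lower bound on the weighted error also applies to the original one.

**Definition 2** (Divergence from Distribution Calibration).

$$K(h)=\mathbb E\big[\mathrm{KL}\big(\mathrm{law}(U\mid h[X])\,\|\,\lambda\big)\big].$$

We have $K(h)=0$ exactly when $h$ is distribution calibrated. By convexity and data processing,

$$K(h)\le\mathbb E\big[\mathrm{KL}(h^*[X]\,\|\,h[X])\big],\tag{1}$$

so $K(h)$ is at most the excess log loss of $h$.

### 2.3 Threshold Recalibration

**Definition 3** (Round). *A round chooses a split and replaces $h[x]$ by $\phi_j\circ h[x]$ on $G_j$, where $\phi_j$ is the CDF of $\mu_j$.*

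This is the update of [1] with unlimited data: their Algorithm 3 fits $\phi_j$ to the empirical CDF of the ranks by isotonic regression, following [3].

The **original algorithm** [1, Algorithm 1] performs a round at a split maximizing TCE and repeats until $\mathrm{TCE}(h)\le\epsilon$. The **weighted algorithm** uses wTCE in both places. If the supremum is not attained, we allow any split whose error exceeds $\epsilon$.

## 3 The Cost of Threshold Recalibration

The theorems in this section and the next are proved in Appendix A.

### 3.1 The Original Algorithm

An arbitrarily small error in a regression slope prevents the original algorithm from stopping.

**Theorem 1.** *Let $X,Z$ be independent standard normals, let $Y=\beta X+Z$ with $\beta\ne1$, and let $h[x]=\mathcal N(x,1)$. After any finite sequence of rounds, the forecaster has $\mathrm{TCE}\ge1/2$.*

Intuitively, finitely many rounds treat all sufficiently large $x$ alike, while the bias $(\beta-1)x$ keeps growing. The offending groups have very small probability, which motivates the weighted error.

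### 3.2 The Weighted Algorithm

**Theorem 2.** *Let $K>0$ and $0<\epsilon<1/6$.*

*(a) On every instance with $K(h)\le K$, the weighted algorithm stops within $K/(6\epsilon^2)$ rounds.*

*(b) On some instance with $K(h)\le K$, both algorithms take exactly $\lfloor(1-36\epsilon^2)K/(6\epsilon^2)\rfloor$ rounds.*

For (a), we show that a round with weighted error $\epsilon$ lowers $K(h)$ by at least $6\epsilon^2$. For (b), we observe that a round is one step of the *posterior matching* scheme for communication with feedback [4, 5]. The label is the message, its current rank is the channel input, and its group is the channel output. We choose a channel that carries nearly the least possible information for a given calibration error, and we show that the greedy rule reads its outputs in order.

### 3.3 Comparison to the Existing Guarantee

Theorems 1 and 2(b) each contradict Theorem 2 of [1]. The proof in Appendix B.5 of [1] analyzes a different update, which *adds* to each CDF the difference between the true and forecast label CDFs of its group. That proof also assumes that this difference has a large weighted $L^2$ norm. The algorithm instead *composes* each CDF with a map, and its stopping rule concerns ranks. Ranks can be badly miscalibrated at arbitrarily small scales of the label, where the $L^2$ potential barely changes.

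## 4 Limits on Faster Recalibration

### 4.1 Choosing Better Splits

Theorem 2(b) concerns the greedy rule. One might hope to do better by planning ahead, or by steering toward a forecaster that is calibrated without being sharp. The next result rules this out in the worst case, even for a rule that knows the instance and has unlimited computation.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is $\epsilon_0>0$ with the following property. For all $\epsilon\in(0,\epsilon_0]$ and all $K>0$, there is an instance with $K(h)\le K$ on which every sequence of rounds that reaches $\mathrm{wTCE}\le\epsilon$ ends at $h^*$ and has length at least*

$$\left\lfloor(1-\gamma)\frac{K}{2\pi\epsilon^2}\right\rfloor .$$

Thus the greedy rule is asymptotically within a factor $\pi/3\approx1.047$ of the best rule in the worst case. On these instances, reaching approximate threshold calibration takes as many rounds as reaching exact distribution calibration.

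The instance is built from a linear model with binary features and geometrically decreasing coefficients. Every available round either does nothing or learns the effect of exactly one feature. Whichever features have been learned, the largest remaining coefficient is at least of order $\epsilon$ times the remaining standard deviation. Hence some split violates the tolerance until every feature has been learned.

### 4.2 Finitely Many Forecasts

We next replace the bound on $K(h)$ by a bound on the number of distinct forecasts. The *table* of a forecaster is the map $(y_0,\alpha)\mapsto(p_0,\mu_0,p_1,\mu_1)$. A rule is *table-based* if its next split is a deterministic function of the current and earlier tables. Both algorithms are table-based once a convention for choosing among admissible splits is fixed.

**Theorem 4.** *(a) If $h[X]$ takes at most $N$ values and $U$ is atomless, the weighted algorithm stops within $1+\log N/(6\epsilon^2)$ rounds.*

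*(b) Let $0<\epsilon\le1/60$ and $N\ge\epsilon^{-16}$. For every table-based rule there is an instance as in (a) on which the rule needs $\Omega(\epsilon^{-2}\log N)$ rounds to reach $\mathrm{wTCE}\le\epsilon$. The implied constant is absolute.*

The linear model needs exponentially many feature vectors, but the rule sees only a few statistics of their distribution. Carathéodory's theorem lets us preserve those statistics exactly on a much smaller support.

### 4.3 Other Recalibration Maps and Finite Samples

A *generalized round* divides the features into any two measurable sets. On each set, it composes the forecasts with any nondecreasing map $[0,1]\to[0,1]$. This includes damped updates and the finite-sample algorithm of [1].

**Theorem 5.** *Let $X\sim\mathcal N(0,1)$ and $Y\sim\mathcal N(0,\sigma^2)$ be independent, with $0<\sigma\le1$, and let $h[x]=\mathcal N(x,1)$. Then $K(h)=\log(1/\sigma)+\sigma^2/2$.*

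*(a) After any $T$ generalized rounds, $\mathrm{wTCE}\ge1/8-2^T\sigma/\pi$. In particular, error $1/16$ requires $T\ge K(h)/\log2-4$.*

*(b) Draw $N$ independent samples. With probability at least $1-N^2\sigma$, every sequence of generalized rounds that reaches $\mathrm{wTCE}\le1/16$ on the empirical distribution has length at least $\log_2N-4$.*

Intuitively, the forecasts must concentrate on an interval of width $\sigma$. A single monotone map can achieve this for only an $O(\sigma)$ fraction of the features, and each round at most doubles the number of maps in use.

## 5 Related Work

**Calibration.** Recalibration by the distribution of the ranks appears in [6, 3]. Graziani et al. [7] show that it improves the log score by a KL divergence, which is the idea behind Theorem 2(a). Gneiting and Resin [8] call the notion of [1] *strong* threshold calibration and separate it logically from distribution calibration. Our results concern the cost of reaching it. We know of no earlier lower bound on the number of rounds of threshold recalibration.

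**Multicalibration and Boosting.** Iterative correction of groups, analyzed with a squared-loss potential, is due to Hébert-Johnson et al. [9]. Jung et al. [10] treat a single quantile and bound the number of rounds polynomially in a Lipschitz constant of the conditional CDFs. Recent lower bounds address the sample complexity of multicalibration [11] and the rounds of a particular oracle algorithm for binary labels [12]. They do not cover composition of CDFs. The rate in Theorem 4 parallels the optimal number of rounds in boosting [13].

**Information Theory.** The recursion in Theorem 2(b) is the posterior matching scheme of Shayevitz and Feder [5], which generalizes that of Horstein [4]. Our contribution there is to realize it with threshold splits and to show that the greedy rule must follow it. Lemma 1 below is a transport–entropy inequality proved by the duality method of Bobkov and Götze [14], and we claim no novelty for it.

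## 6 Limitations and Societal Impact

Our lower bounds concern recalibration by repeated composition. They do not apply to every way of obtaining a threshold-calibrated forecaster: for instance, a continuous marginal distribution of $Y$ is always one. The instances in Theorems 2(b), 3 and 4(b) are designed, with features recorded in the lower tail of the forecast, and their analysis uses the exact maps of Definition 3. Theorems 1 and 5 use ordinary Gaussian models. We leave open the best constant between $1/(2\pi)$ and $1/6$ for arbitrary splits, and the optimal dependence on $\epsilon$ for arbitrary monotone maps.

Our results do not contradict the experiments in [1]. They do imply that, in high-stakes uses, a fixed number of rounds should not be taken as a certificate of calibration.

## 7 Conclusion

We determine the worst-case number of rounds of weighted threshold recalibration, including its leading constant. We also show that no choice of splits improves this constant by more than a factor $\pi/3$. Although threshold calibration is weaker than distribution calibration, the worst-case cost of enforcing it in this way is proportional to the divergence from distribution calibration.

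# A Proofs

## A.1 Proof of Theorem 1

We claim that after finitely many rounds the forecaster $g$ has the following form. The line is divided into finitely many intervals. On the $\ell$-th interval, $g[x](y)=\Psi_\ell(y-x)$ for a continuous, strictly increasing CDF $\Psi_\ell$.

This holds initially. If it holds before a round, then each group meets each interval in an interval. Given $X=x$, the rank $\Psi_\ell((\beta-1)x+Z)$ is atomless with support $[0,1]$. Hence each $\phi_j$ is an increasing homeomorphism of $[0,1]$, and the form is preserved.

Let $(x_0,\infty)$ lie in the last interval, whose CDF is $\Psi$. For $x\le x_0$ we have $g[x](0)\ge\min_\ell\Psi_\ell(-x_0)>0$. So for large $t$, the split $(0,\Psi(-t))$ has $G_0=\{X\ge t\}$.

On this group the rank is $\Psi((\beta-1)X+Z)$. As $t\to\infty$, its conditional law tends to a point mass at $0$ if $\beta<1$, and at $1$ if $\beta>1$. In both cases $d(\mu_0)\to1/2$. $\square$

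## A.2 Proof of Theorem 2(a)

**Lemma 1.** *Every law $\mu$ on $[0,1]$ satisfies $\mathrm{KL}(\mu\|\lambda)\ge6\,d(\mu)^2$.*

*Proof.* Let $f$ be the 1-Lipschitz function with $f'(c)=\operatorname{sign}(c-\mu([0,c]))$ almost everywhere and $\int f\,d\lambda=0$. Integration by parts gives $\int f\,d\mu=d(\mu)$.

Let $f_*$ be the quantile function of $f$ under $\lambda$. For $0<c<c'<1$,

$$f_*(c')-f_*(c)\le\lambda\{f_*(c)<f<f_*(c')\}\le c'-c.$$

The first inequality holds because $f$ is 1-Lipschitz and takes all intermediate values. The second follows from the definition of quantiles. Hence $c-\frac12-f_*(c)$ is nondecreasing, and it has integral zero.

For $t\ge0$, convexity gives

$$e^{t(c-1/2)}-e^{tf_*(c)}\ge t\,e^{tf_*(c)}\big(c-\tfrac12-f_*(c)\big).$$

The right side has nonnegative integral by Chebyshev's integral inequality for two nondecreasing functions. Therefore

$$\int e^{tf}d\lambda\le\frac{\sinh(t/2)}{t/2}\le e^{t^2/24}.$$

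The variational formula for KL now gives $\mathrm{KL}(\mu\|\lambda)\ge t\,d(\mu)-t^2/24$. Take $t=12\,d(\mu)$. $\square$

Consider a round from $h$ to $h'$, with $K(h)<\infty$. Let $P$ be the conditional law of $U$ given $h[X]$. Let $J$ be the index of the group, which is a function of $h[X]$. The chain rule gives

$$K(h)=\mathbb E\,\mathrm{KL}(P\|\mu_J)+\sum_jp_j\,\mathrm{KL}(\mu_j\|\lambda).$$

In particular, each $\mu_j$ has a density, so $\phi_j$ is continuous and sends $\mu_j$ to $\lambda$. The new rank is $\phi_J(U)$, and $h'[X]$ is a function of $h[X]$. By data processing and convexity, the first term is at least $K(h')$. Lemma 1 and Jensen's inequality then yield

$$K(h')\le K(h)-6\,\mathrm{wTCE}(h,y_0,\alpha)^2 .$$

Every round of the weighted algorithm therefore lowers a nonnegative quantity, initially at most $K$, by more than $6\epsilon^2$. $\square$

## A.3 Realizing Binary Features as Threshold Splits

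Let $X\in\{\pm1\}^n$ and a real variable $L$ have any joint law, and fix $\eta\in(0,1)$. We build a label whose lower tail records the bits of $X$.

Choose disjoint nonempty open intervals $I_1,\dots,I_n\subset(-1,0)$, and put $\Lambda_i(y)=\frac12\operatorname{dist}(y,\mathbb R\setminus I_i)$. Then

$$\tau_x(y)=y+1+\sum_ix_i\Lambda_i(y),\qquad -1\le y\le0,$$

defines a continuous CDF supported on $[-1,0]$. Using an independent coin, draw $Y$ from $\tau_X$ with probability $\eta$, and otherwise set $Y=e^L$. To a forecaster $g$ for $L$ we associate the following forecaster for $Y$:

$$\bar g[x](y)=\begin{cases}\eta\,\tau_x(y),&y\le0,\\ \eta+(1-\eta)\,g[x](\log y),&y>0.\end{cases}$$

**Lemma 2.**

*(i) Every split of $\bar g$ either is determined by $g[X]$ or separates $\{X_i=1\}$ from $\{X_i=-1\}$ for some $i$. For each $i$, a split of the second kind exists.*

*(ii) Let $G$ be an event determined by $X$. Suppose that, given $G$, the rank $g[X](L)$ has law $\nu$ with continuous CDF $\phi$. Then the law $\mu$ of $\bar g[X](Y)$ given $G$ satisfies $d(\mu)=(1-\eta)^2d(\nu)$. Recalibrating $\bar g$ on $G$ gives $\overline{\phi\circ g}$ there.*

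*(iii) If $g[x]$ is the marginal CDF of $L$ for every $x$, then $K(\bar g)\le I(X;L)$. If $g[x]$ is the conditional CDF of $L$ given $X=x$, then $\bar g=h^*$.*

*Proof.* (i) The value $\bar g[X](y_0)$ is a strictly increasing function of $X_i$ if $y_0\in I_i$. It is a function of $g[X]$ if $y_0>0$, and it is constant otherwise.

(ii) When $Y$ is drawn from $\tau_X$, its rank is uniform on $[0,\eta]$ and independent of $X$. So the CDF of $\mu$ is the identity on $[0,\eta]$. For $u\in[0,1]$, it sends $\eta+(1-\eta)u$ to $\eta+(1-\eta)\phi(u)$. Both claims follow.

(iii) For the marginal forecaster, the right side of (1) equals $(1-\eta)I(X;L)$. The second claim is the definition of $Y$. $\square$

## A.4 Proof of Theorem 2(b)

Let $n=\lfloor(1-36\epsilon^2)K/(6\epsilon^2)\rfloor$. If $n=0$, any instance with $h=h^*$ works, so assume $n\ge1$.

**The instance.** For $\theta\in(0,1)$ and $s=\pm1$, let

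$$q_s(v)=v-s\theta v(1-v).$$

This is a CDF on $[0,1]$ with positive density $q_s'(v)=1+s\theta(2v-1)$. Let $L=V_0$ be uniform on $[0,1]$. For $t=1,\dots,n$, generate $X_t$ and $V_t$ by

$$\Pr[X_t=s\mid L,X_1,\dots,X_{t-1}]=\tfrac12q_s'(V_{t-1}),\qquad V_t=q_{X_t}(V_{t-1}).$$

By induction, $V_t$ is uniform and independent of $(X_1,\dots,X_t)$. Indeed, suppose this holds at time $t-1$. Then $X_t$ is a fair bit, and by Bayes' rule $V_{t-1}$ has CDF $q_{X_t}$ given $X_1,\dots,X_t$.

Put $g_t[x]=q_{x_t}\circ\dots\circ q_{x_1}$ on $[0,1]$, with $g_0$ the uniform CDF. The rank of $L$ under $g_t$ is $V_t$, and $g_n$ is the conditional CDF of $L$ given $X$. We start from $h=\bar g_0$.

**The greedy split.** Suppose the current forecaster is $\bar g_t$ with $t<n$. Splits determined by $X_1,\dots,X_t$ have error zero. By Lemma 2(i), the remaining splits are on single bits $X_i$ with $i>t$. For these,

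$$\Pr[V_t\le c\mid X_i=s]-c=s\,\mathbb E[X_i\mathbb I(V_t\le c)]=s\theta\,\mathbb E[(2V_{i-1}-1)\mathbb I(V_t\le c)].\tag{2}$$

The variable $V_{i-1}$ is uniform, and the event $\{V_t\le c\}$ has probability $c$. So the absolute value of (2) is at most $\theta c(1-c)$. Equality holds exactly when the event is almost surely $\{V_{i-1}\le c\}$ or $\{V_{i-1}\ge1-c\}$.

If $i=t+1$, equality holds for every $c$, and both groups have $d=\theta/6$.

If $i\ge t+2$, condition on $X_{t+1}=\dots=X_{i-1}=1$. Then $V_t$ has positive density on $(0,1)$, and $V_{i-1}$ is a continuous function of $V_t$ that is strictly smaller than $V_t$. Thus both $\{V_{i-1}<\frac12<V_t\}$ and $\{V_{i-1}<V_t<\frac12\}$ have positive probability. Equality therefore fails at $c=\frac12$. Since (2) is continuous in $c$, both groups have $d<\theta/6$.

Hence both algorithms split on $X_{t+1}$. By Lemma 2(ii), this split has weighted error $(1-\eta)^2\theta/6$ and produces $\bar g_{t+1}$. If this error exceeds $\epsilon$, both algorithms run for exactly $n$ rounds and stop at $\bar g_n=h^*$.

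**The parameters.** The conditional density of $L$ given $X$, evaluated at $L$, is $\prod_tq'_{X_t}(V_{t-1})$. So $I(X;L)=nC(\theta)$, where

$$C(\theta)=\frac12\sum_{s=\pm1}\int_0^1q_s'\log q_s'\,dv=\sum_{k\ge1}\frac{\theta^{2k}}{(2k-1)(2k)(2k+1)}<\frac{\theta^2}{6(1-\theta^2)} .$$

By continuity, some $\theta\in(6\epsilon,1)$ satisfies $C(\theta)\le6\epsilon^2/(1-36\epsilon^2)$. Choose $\eta$ so small that $(1-\eta)^2\theta/6>\epsilon$. Lemma 2(iii) gives $K(h)\le nC(\theta)\le K$. $\square$

## A.5 Proof of Theorem 3

Let $X$ be uniform on $\{\pm1\}^n$, let $Z$ be an independent standard normal, and let

$$L=\sum_{i=1}^na_iX_i+\sigma Z,\qquad a_i,\sigma>0 .$$

For $R\subseteq[n]$, put $M_R(x)=\sum_{i\in R}a_ix_i$. Let $H_R$ be the CDF of the residual $W_R=L-M_R(X)$. Then

$$g_R[x](z)=H_R(z-M_R(x))$$

is the conditional CDF of $L$ given the bits in $R$. We start from $h=\bar g_\emptyset$, and we have $\bar g_{[n]}=h^*$.

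**Lemma 3.** *Every round applied to $\bar g_R$ produces either $\bar g_R$ or $\bar g_{R\cup\{i\}}$ for some $i\notin R$. For $i\notin R$, the split on $X_i$ has weighted error*

$$\tfrac14(1-\eta)^2\Pr\big[|W-W'|\le2a_i\big],$$

*where $W,W'$ are independent copies of $W_{R\cup\{i\}}$.*

*Proof.* The rank $H_R(W_R)$ is uniform and independent of the bits in $R$. So a split determined by those bits changes nothing. By Lemma 2(i), every other split is on a bit $X_i$ with $i\notin R$.

Write $a=a_i$ and $H=H_{R\cup\{i\}}$. Given $X_i=s$, the CDF $\phi_s$ of the rank satisfies

$$\phi_s(H_R(w))=H(w-sa).$$

Hence $\phi_{x_i}\circ g_R[x]=g_{R\cup\{i\}}[x]$.

Next, $H_R(w)=\frac12(H(w-a)+H(w+a))$. Substituting $c=H_R(w)$ gives, for either sign $s$,

$$\int_0^1|\phi_s(c)-c|\,dc=\tfrac12\,\mathbb E[H(W_R+a)-H(W_R-a)]=\tfrac14\,\mathbb E[H(W+2a)-H(W-2a)].$$

The last expectation equals $\Pr[|W-W'|\le2a]$. Lemma 2(ii) completes the proof. $\square$

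We need a lower bound on this probability that is uniform in $R$.

**Lemma 4.** *Let $W'$ be an independent copy of $W$.*

*(i) If $\operatorname{Var}W\le S^2$ with $S\ge1$, then $\Pr[|W-W'|\le2]\ge3/(16S)$.*

*(ii) Let $\rho=\sqrt{1-\theta^2}$ and $W=\sum_{j\in J}\rho^jX_j+bZ$, where $J$ is a finite set of positive integers and $b\ge0$. If $\operatorname{Var}W\le\theta^{-2}$, then as $\theta\to0$, uniformly in $J$ and $b$,*

$$\Pr[|W-W'|\le2]\ge(1-o(1))\,\frac{2\theta}{\sqrt\pi}.$$

*Proof.* (i) By Chebyshev's inequality, some interval of length $4S$ contains $W$ with probability at least $3/4$. Divide it into $\lceil2S\rceil\le3S$ pieces of length at most 2. By Cauchy–Schwarz, $W$ and $W'$ fall in the same piece with probability at least $(3/4)^2/(3S)$.

(ii) Assume $\theta\le1/8$. If $\operatorname{Var}W\le1/(64\theta^2)$, part (i) gives the larger bound $3\theta/2$. So suppose that $\operatorname{Var}W>1/(64\theta^2)$.

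We use Selberg's minorant (see [15]). For each $A>0$ there is a continuous integrable function $k\le\mathbb I_{[-2,2]}$ whose transform $\hat k(t)=\int k(z)e^{-itz}dz$ vanishes outside $[-A,A]$ and satisfies $\hat k(0)=4-2\pi/A$. By symmetrizing, we may take $k$ even, so that $\hat k$ is real.

Fix $\zeta\in(0,1)$ and let $A=2\pi/\zeta$. Choose $r\in(0,1)$ such that for $|t|\le r$,

$$\hat k(t)\ge4-2\zeta\qquad\text{and}\qquad\cos^2t\ge e^{-(1+\zeta)t^2}.$$

The characteristic function of $W-W'$ is $\chi(t)=e^{-b^2t^2}\prod_{j\in J}\cos^2(\rho^jt)$. Fourier inversion gives

$$\Pr[|W-W'|\le2]\ge\frac1{2\pi}\int_{-A}^A\hat k(t)\chi(t)\,dt.\tag{3}$$

*Low frequencies.* On $[-r,r]$ we have $\chi(t)\ge e^{-(1+\zeta)t^2/\theta^2}$. So this range contributes at least

$$(1-o(1))\,\frac{(2-\zeta)\,\theta}{\sqrt{\pi(1+\zeta)}}$$

to the right side of (3).

*High frequencies.* Let $r\le|t|\le A$ and $0<\omega<r$. The set

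$$\mathcal B=\{u\in[0,1]:|\sin(ut)|\le\omega\}$$

is a union of at most $A+2$ intervals, each of length at most $\pi\omega/r$. Since $\theta^2\rho^{2j}=\rho^{2j}-\rho^{2j+2}$, these terms telescope. Their sum over the $j$ with $\rho^j$ in an interval of length $\ell$ is therefore at most $2\ell+\theta^2$.

Fix $\omega$ small enough in terms of $A$ and $r$. Then for all small $\theta$,

$$\theta^2\sum_{j:\,\rho^j\in\mathcal B}\rho^{2j}\le(A+2)\Big(\frac{2\pi\omega}{r}+\theta^2\Big)\le\frac1{128}.$$

Using $\cos^2z\le e^{-\sin^2z}$, $|t|\ge\omega$ and $\rho^{2j}\le1$, we obtain

$$\chi(t)\le\exp\Big(-\omega^2\Big(b^2+\sum_{j\in J:\,\rho^j\notin\mathcal B}\rho^{2j}\Big)\Big)\le\exp\Big(-\frac{\omega^2}{128\,\theta^2}\Big).$$

Since $\hat k$ is bounded, this range contributes $o(\theta)$ in absolute value.

All estimates are uniform in $J$ and $b$. Let $\theta\to0$ and then $\zeta\to0$. $\square$

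*Proof of Theorem 3.* Let $n=\lfloor(1-\gamma)K/(2\pi\epsilon^2)\rfloor$. As before, we may assume $n\ge1$. Set

$$\eta=\frac{\gamma}{12},\qquad\theta=\frac{2\sqrt\pi\,\epsilon}{1-\gamma/3},\qquad\rho=\sqrt{1-\theta^2},\qquad a_i=\rho^i,\qquad\sigma^2=\sum_{j>n}\rho^{2j}.$$

The Gaussian law maximizes differential entropy for a given variance. So Lemma 2(iii) gives

$$K(h)\le I(X;L)\le\frac12\log\frac{\operatorname{Var}L}{\sigma^2}=n\log\frac1\rho\le\frac{n\theta^2}{2(1-\theta^2)}\le\frac{(1-\gamma)K}{(1-\gamma/3)^2(1-\theta^2)} .$$

This is at most $K$ when $\epsilon$ is small in terms of $\gamma$.

Now let $R\ne[n]$, and let $i$ be the smallest index outside $R$. The variable $W_{R\cup\{i\}}/a_i$ has the form in Lemma 4(ii), with variance at most $\sum_{j\ge1}\rho^{2j}\le\theta^{-2}$. By Lemmas 3 and 4,

$$\mathrm{wTCE}(\bar g_R)\ge(1-o(1))(1-\eta)^2\frac{\theta}{2\sqrt\pi}\ge(1-o(1))\,\frac{1-\gamma/6}{1-\gamma/3}\,\epsilon>\epsilon$$

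for all $\epsilon\le\epsilon_0(\gamma)$, uniformly in $n$ and $R$.

By Lemma 3, any $T$ rounds lead to some $\bar g_R$ with $|R|\le T$. Error at most $\epsilon$ therefore forces $R=[n]$ and $T\ge n$. $\square$

## A.6 Proof of Theorem 4

(a) Since $U$ is atomless, the first round produces a continuous forecaster $h'$ whose rank $U'$ is uniform. It takes at most $N$ values, so $K(h')=I(h'[X];U')\le\log N$. Now apply the argument of Appendix A.2, which is valid for every $\epsilon>0$.

(b) Put

$$m=\lfloor(60\epsilon)^{-2}\rfloor,\qquad B=\lfloor\tfrac18\log_2N\rfloor,\qquad n=mB=\Omega(\epsilon^{-2}\log N).$$

Use the linear model of Appendix A.5 with $\sigma=1$ and $\eta=1/10$. Let each of the coefficients $1,2,\dots,2^{B-1}$ appear $m$ times.

For $R\ne[n]$, choose $i\notin R$ with the largest coefficient. Then

$$\operatorname{Var}W_{R\cup\{i\}}\le1+\tfrac43ma_i^2\le4ma_i^2 .$$

Lemmas 3 and 4(i) give

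$$\mathrm{wTCE}(\bar g_R)\ge0.81\cdot\frac{3}{128\sqrt m}>\epsilon .$$

Run the given rule on this instance. After $t<n$ rounds it holds a forecaster $\bar g_{R_t}$ with $|R_t|\le t$, whose error exceeds $\epsilon$.

We now change the law of $X$, keeping the functions $\bar g_R$ and the conditional law of $Y$ given $X$ fixed. Each value $\bar g_R[x](y_0)$ depends only on $M_R(x)$ or on a single bit. The conditional law of the rank given $X=x$ depends only on $M_{[n]\setminus R}(x)$. Hence the tables of $\bar g_{R_0},\dots,\bar g_{R_{n-1}}$ are determined by the laws of the $n^2$ triples

$$\big(X_i,\ M_{R_t}(X),\ M_{[n]\setminus R_t}(X)\big),\qquad i\in[n],\quad0\le t<n.$$

Each of the two sums is an integer taking at most $2m2^B$ values. So these laws are specified by at most $8n^2m^24^B$ expectations. By Carathéodory's theorem, the same expectations are attained by a law for $X$ whose support has size at most

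$$8m^4B^24^B+1\le9m^4\cdot16^B\le\epsilon^{-8}\sqrt N\le N .$$

Under the new law, induction on $t$ shows that the rule sees the same tables, chooses the same splits and applies the same maps. It therefore still needs at least $n$ rounds. The rank is atomless given each $x$, so the new instance is of the type in (a). $\square$

## A.7 Proof of Theorem 5

The forecast determines $X$, and given $X$ the rank is an invertible function of $Y$. So equality holds in (1), and the Gaussian KL formula gives the stated value of $K(h)$.

After $T$ generalized rounds, the forecaster has the form

$$g[x](y)=\Psi_{\ell(x)}(y-x),$$

where $\ell$ takes at most $2^T$ values and each $\Psi_\ell:\mathbb R\to[0,1]$ is nondecreasing.

Let $U=g[X](Y)$ and $V=g[X](0)$, and consider the split $(0,\frac12)$. On each of its groups, $V$ lies in one half of $[0,1]$, so its conditional law has $d\ge1/8$. Replacing $V$ by $U$ changes $d$ by at most the conditional mean of $|U-V|$. Thus, under any law of $(X,Y)$,

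$$\mathrm{wTCE}(g)\ge\tfrac18-\mathbb E|U-V|.\tag{4}$$

(a) Every nondecreasing $\Psi:\mathbb R\to[0,1]$ satisfies $\int|\Psi(y-x)-\Psi(-x)|\,dx\le|y|$. The feature $X$ is independent of $Y$ and has density at most $1/\sqrt{2\pi}$. Summing over the maps gives

$$\mathbb E|U-V|\le\frac{2^T\,\mathbb E|Y|}{\sqrt{2\pi}}=\frac{2^T\sigma}{\pi}.$$

Together with (4), this is the first claim. Error $1/16$ then requires $T\ge\log_2(\pi/(16\sigma))\ge K(h)/\log2-4$.

(b) To each sample $(x_i,y_i)$, associate the closed interval with endpoints $-x_i$ and $y_i-x_i$. The intervals of samples $i$ and $k$ can meet only if $|x_i-x_k|\le|y_i|+|y_k|$. This has probability at most $4\,\mathbb E|Y|/\sqrt{4\pi}<\sigma$. So with probability at least $1-N^2\sigma$, all the intervals are disjoint.

On that event, the increments of any one map $\Psi_\ell$ over the intervals sum to at most 1. Hence the empirical mean of $|U-V|$ is at most $2^T/N$, however the rounds were chosen. By (4), error $1/16$ requires $2^T\ge N/16$. $\square$
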